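# Convergence rates for empirical Bayes two-action problems with many nuisance parameters: the bounded normal case

Claude

*Autonomous unpublished manuscript*

## 1. Introduction and summary

Johns and Van Ryzin [8], pursuing a question of Robbins [15], studied how fast an empirical Bayes test with linear loss approaches the Bayes risk. For a normal mean they found rates $O(n^{-\beta})$ of two kinds: $\beta$ near $1/2$ under moment conditions on the prior, and $\beta$ near $1$ for conjugate priors.

This paper determines the rates when the mean under test is one coordinate of a $d$-dimensional normal mean and $d$ grows like a power of $n$. The covariance is known, and the prior is an arbitrary distribution on a ball of fixed radius. The other coordinates are nuisance parameters, but the prior may tie them to the tested one in any way, so the Bayes rule uses all of them. Series of experiments with weak effects and many auxiliary responses lead to such problems [3].

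The main result (Theorems 1 and 3) is that, for each $p=1,2,\dots$, the minimax regret has the exact order

$$\varepsilon_p=\Big(\frac{d^{\,p}}{n}\Big)^{1/2}+n^{-p/(3p+1)}\qquad\text{when}\quad n^{1/(3p+1)}\le d\le n^{1/(3p-2)}.\tag{1}$$

There are no logarithmic factors, and the constants depend only on $p$ and the radius. For $d=n^a$ the order is $n^{-\beta}$, with $\beta$ as follows.

| $a$ | $[\frac12,1]$ | $[\frac14,\frac12]$ | $[\frac3{14},\frac14]$ | $[\frac17,\frac3{14}]$ | $[\frac2{15},\frac17]$ | $[\frac1{10},\frac2{15}]$ | $\cdots$ |
|---|---|---|---|---|---|---|---|
| $\beta$ | $\frac{1-a}2$ | $\frac14$ | $\frac{1-2a}2$ | $\frac27$ | $\frac{1-3a}2$ | $\frac3{10}$ | $\cdots$ |

The exponent is thus an infinite staircase, and on each flat step additional nuisance parameters do not change the order of the regret. As $a\downarrow0$ the exponent tends to $1/3$ rather than to the classical $1/2$. Uniform asymptotic optimality over the ball is possible if and only if $d=o(n)$.

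Theorems 2 and 4 treat the analogue of the faster rate of [8]. If the mean square distance of the tested parameter from its boundary value is bounded away from zero, the steps disappear. The exact order is then $(d/n)^{1/2}$ for $n^a\le d\le n$, with any fixed $a>0$.

For $d=1$, Liang [10] and Pensky [14] improved the faster rate of [8] to $n^{-1}(\log n)^{3/2}$ under conditions on the prior. Chen, Lei, Sudijono, Sun and Xie [2] obtained the uniform rate $n^{-1/2}$, up to logarithms, against prescribed classes of threshold rules. The multivariate results of [16] and [12] concern squared error and contain powers of $\log n$ that grow with $d$. Doss, Wu, Yang and Zhou [6] allow $d$ to be as large as $n$, but estimate mixtures with a fixed number of components. I know of no earlier exact rates for empirical Bayes tests with a nonparametric prior in growing dimension.

Section 2 defines the procedure and Section 3 gives the lemmas needed for it. The principal one is an approximate linear analogue of the Kruskal–Katona theorem. Section 4 proves the upper bounds. Section 5 constructs the unfavorable priors, and Section 6 uses them to prove the lower bounds.

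The model is as follows. Given $\theta=(\lambda,\eta)\in\mathbb R\times\mathbb R^{d-1}$, the observation $X$ is $N(\theta,I_d)$. We test $H_1:\lambda\le0$ against $H_2:\lambda>0$, and a wrong decision costs $|\lambda|$. A one-sided hypothesis about any linear function of the mean, with any known nonsingular covariance, reduces to this form. The prior $G$ is supported on $\{|\theta|\le M\}$.

Let $\gamma$ be the standard normal law, in whatever dimension is needed, and put $\ell_\theta(x)=\exp(\langle\theta,x\rangle-|\theta|^2/2)$. Define

$$f=\int\ell_\theta\,dG,\qquad \alpha=\int\lambda\,\ell_\theta\,dG,\qquad s^2=\int\lambda^2\,dG .$$

Let $\delta(x)$ be the probability of accepting $H_1$. A Bayes rule is $\delta_G=1\{\alpha\le0\}$, and the regret of $\delta$ is

$$r(\delta,G)-r^*(G)=\int|\alpha|\,|\delta-\delta_G|\,d\gamma\ \le M.\tag{2}$$

An empirical Bayes rule $\delta_n$ depends also on independent past observations $X_1,\dots,X_n$ with law $f\,d\gamma$. Its risk is $r_n=E\,r(\delta_n,G)$. Put

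$$R(n,d)=\inf_{\delta_n}\sup_G\{r_n-r^*(G)\},$$

and let $R(n,d;s_0)$ be the same quantity over the priors with $s\ge s_0$.

The letters $c,C$ denote positive constants that may change from line to line. They may depend on $M$ and on other parameters declared fixed, but never on $n$, $d$ or $G$.

## 2. The empirical Bayes procedure

For a tensor $T$, let $\|T\|$ be the Euclidean norm of its entries. Let $\|T\|_{\rm op}$ be the supremum of $|\langle T,v_1\otimes\dots\otimes v_j\rangle|$ over unit vectors. For functions, $\|\cdot\|_q$ is the norm of $L^q(\gamma)$.

The Hermite tensors $h_j$ are the symmetric tensors defined by $\ell_\theta=\sum_j\langle\theta^{\otimes j},h_j\rangle/j!$. Different orders are orthogonal under $\gamma$, and

$$E_\theta h_j(X)=\theta^{\otimes j},\qquad \|\langle T,h_j\rangle\|_2^2\le j!\,\|T\|^2,$$

with equality for symmetric $T$. Hence

$$\alpha=\sum_{j\ge0}\frac{\langle T_j,h_j\rangle}{j!},\qquad T_j=\int\lambda\,\theta^{\otimes j}\,dG .$$

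Let $Z_j(x)$ be $h_{j+1}(x)$ with its first index set equal to 1. Then $EZ_j(X)=T_j$.

Given estimates $\hat T_j$, only finitely many of them nonzero, we use the rule

$$\delta_n=1\{\alpha_n\le0\},\qquad \alpha_n=\sum_j\langle\hat T_j,h_j\rangle/j!.\tag{3}$$

The sample mean of $Z_j$ has too many entries to be accurate, so we project it on a small subspace $U_j$ learned from the data.

Fix $p\ge1$, let $\varepsilon=\varepsilon_p$ be the expression in (1), and put

$$k_j=\lfloor\varepsilon^{-1}(j!)^{-3/4}\rfloor.$$

Set aside disjoint batches of $\lfloor n2^{-j-1}\rfloor$ observations, $j\ge1$. At least $n/2$ observations remain. Put $U_0=\mathbb R$, and for $j=1,2,\dots$ proceed as follows.

1. If $j\le p$, let $V_j=(\mathbb R^d)^{\otimes j}$. If $j>p$, let $V_j$ be the subspace that Lemma 3 constructs from $U_{j-1}$.
2. Regard $\int\theta^{\otimes2j}dG$ as a bilinear form $B_j$ on $V_j$. Estimate it by applying Lemma 2 to the restrictions of $h_{2j}(X_i)$ to $V_j\times V_j$, using batch $j$. Symmetrize the estimate and call it $\hat B_j$.
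3. Let $U_j$ be spanned by the $k_j$ leading eigenvectors of $\hat B_j$. If $\dim V_j\le k_j$, take $U_j=V_j$.

Finally, let

$$\hat T_j=\text{the projection on }U_j\text{ of the mean of }Z_j(X_i)\text{ over the remaining observations}.\tag{4}$$

All ties are resolved by fixed measurable rules.

Successive projection of moment tensors was used for finite mixtures by Liu and Li [11]. What matters here is that $V_j$ can be much smaller than the obvious choice $U_{j-1}\otimes\mathbb R^d$.

## 3. Some lemmas

We use Nelson's hypercontractive inequality [7, Chapter 5]. If $g=\sum g_j$ with $g_j$ of Hermite degree $j$, then

$$\|g\|_q^2\le\sum_j(q-1)^j\|g_j\|_2^2,\qquad q\ge2.\tag{5}$$

Since $\|f\|_2\le e^{M^2/2}$, this and the Schwarz inequality give

$$E\langle T,h_j(X)\rangle^2\le e^{M^2/2}\,3^j j!\,\|T\|^2.\tag{6}$$

The first lemma starts from the observation behind Lemma 1 of [8]. Its two bounds correspond to the two kinds of rate in that paper.

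**LEMMA 1.** *Let $\Delta^2=\sum_j4^j\|\hat T_j-T_j\|^2/j!$. The rule (3) satisfies*

$$r(\delta_n,G)-r^*(G)\le\min\{\Delta,\ C\Delta^2/s^2\}.$$

**PROOF.** If $s=0$ the regret vanishes, so let $s>0$. Put $g=\alpha_n-\alpha$, and let $g'$ be its derivative in $x_1$. By (5),

$$\|g\|_4^2+\|g'\|_4^2\le\sum_j(3^j+j3^{j-1})\|\hat T_j-T_j\|^2/j!\le\Delta^2.$$

The rules $\delta_n$ and $\delta_G$ can differ only where $|\alpha|\le|g|$. So (2) is at most $\|g\|_1\le\Delta$.

For the second bound put $\bar\theta=s^{-2}\int\lambda^2\theta\,dG$. Jensen's inequality gives

$$\partial\alpha/\partial x_1=\int\lambda^2\ell_\theta\,dG\ge s^2\exp(\langle\bar\theta,x\rangle-M^2/2).\tag{7}$$

Fix $x_2,\dots,x_d$, and let $x_1$ range over an interval $I$ of length one. Let $v$ be the minimum of $\partial\alpha/\partial x_1$ on $I$. Changing variables from $x_1$ to $\alpha$, we get

$$\int_I|\alpha|\,1\{|\alpha|\le|g|\}\,dx_1\le v^{-1}\max_I g^2\le v^{-1}\int_I(2g^2+g'^2)\,dx_1 .$$

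The right side of (7) varies on $I$ by a factor of at most $e^M$. The maximum of the normal density on $I$ is at most $e^{|x_1|}$ times its value at any $x_1\in I$. Summing over intervals and integrating the other coordinates, we find that (2) is at most

$$Cs^{-2}\int(g^2+g'^2)\exp(|x_1|-\langle\bar\theta,x\rangle)\,d\gamma .$$

Since $|\bar\theta|\le M$, the Schwarz inequality completes the proof. ∎

The next lemma is the usual median-of-means construction; see [13].

**LEMMA 2.** *Let $V$ be a Euclidean space of dimension $D$. Let $Z$ be a random element of $V^{\otimes q}$ with $E\langle Z,v_1\otimes\dots\otimes v_q\rangle^2\le\sigma^2$ for all unit vectors $v_i$. From $m\ge0$ independent copies of $Z$ one can form an estimate $\hat Z$, equal to zero if $m<2qD$, such that*

$$E\|\hat Z-EZ\|_{\rm op}\le C2^q\sigma\{qD/(m+1)\}^{1/2},$$

*where $C$ is absolute.*

**PROOF.** We may assume $D\ge1$. If $m<K=2qD$, the claim follows from $\|EZ\|_{\rm op}\le\sigma$.

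Otherwise take a $\frac12$-net of the unit sphere with at most $5^D$ points. The operator norm of a tensor is at most $2^q$ times its largest absolute value on $q$-tuples from the net. Form $K$ groups of size $\lfloor m/K\rfloor$, and for each tuple take the median of the $K$ group means.

Each group mean has variance at most $\tau^2=2K\sigma^2/m$. A median therefore errs by more than $x\tau$ with probability at most $2^Kx^{-K}$. The probability that some median does so is at most $(20/x^2)^{qD}$, so the largest error has expectation at most $9\tau$.

Choose $\hat Z$ to minimize the largest discrepancy from the medians. Its error on the net is at most twice the largest error of a median. ∎

The Kruskal–Katona theorem [9] implies that $k$ sets of size $p$ can include all the $p$-subsets of at most $O(k^{1+1/p})$ sets of size $p+1$, however large the ground set is. We need a version for subspaces that tolerates error. The proof adapts the division into vertices of high and low degree used in counting triangles [1].

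**LEMMA 3.** *Let $j\ge p$, and let $U\subset(\mathbb R^d)^{\otimes j}$ be a subspace of dimension at most $k$. There is a subspace $V\subset(\mathbb R^d)^{\otimes(j+1)}$ with*

$$\dim V\le4p^2k^{1+1/p}$$

*such that every symmetric tensor $T$ of order $j+1$ satisfies*

$$\operatorname{dist}(T,V)\le2(p+1)\operatorname{dist}(T,U\otimes\mathbb R^d).$$

**PROOF.** If $k=0$, take $V=\{0\}$. Otherwise put $t=k^{1/p}$, and let $P_j$ be the orthogonal projection on $U$.

For $i=j,j-1,\dots,j-p+1$, let $\operatorname{tr}_iP_i$ be the partial trace of $P_i$ over its last factor. It is a positive semidefinite operator on the first $i-1$ factors, and its trace is the rank of $P_i$. Define $P_{i-1}$ as its spectral projection for eigenvalues greater than $t$. Either $P_{i-1}=0$ or $\operatorname{rank}P_{i-1}<t^{-1}\operatorname{rank}P_i$. Consequently $P_{j-p}=0$.

Extend these operators by the identity to all $j+1$ factors. The contractions

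$$W_i=P_jP_{j-1}\cdots P_i(I-P_{i-1}),\qquad j-p<i\le j,$$

telescope, and their sum is $P_j$.

Let $Q_i$ be the projection on $U$ applied to the $j$ factors other than the $i$th, and put $K=\sum_iW_iQ_i$. If $T$ is symmetric, then each $\|T-Q_iT\|$ equals $\|T-P_jT\|=\operatorname{dist}(T,U\otimes\mathbb R^d)$. From

$$T-KT=(T-P_jT)+\sum_iW_i(T-Q_iT)$$

we obtain

$$\|T-KT\|\le(p+1)\operatorname{dist}(T,U\otimes\mathbb R^d).\tag{8}$$

The squared Hilbert–Schmidt norm of $W_iQ_i$ is at most

$$\operatorname{tr}\{Q_i(I-P_{i-1})P_i(I-P_{i-1})\}.$$

Only $P_i$ acts on the $i$th factor here. Tracing that factor out leaves the trace of a product of two operators. One is a projection of rank at most $k$. The other is $(I-P_{i-1})(\operatorname{tr}_iP_i)(I-P_{i-1})$, which has norm at most $t$. The trace is therefore at most $kt$, and $\|K\|_{\rm HS}^2\le p^2kt$.

Let $V$ be spanned by the right singular vectors of $I-K$ with singular value less than $\frac12$. Then $\operatorname{dist}(T,V)\le2\|T-KT\|$, and (8) applies. On $V$ we have $\|Kv\|\ge\|v\|/2$, so $\dim V\le4\|K\|_{\rm HS}^2$. ∎

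For a subspace $U$ of $(\mathbb R^d)^{\otimes j}$, define

$$b(U)=\sup\Big\{\operatorname{dist}^2\Big(\int u(\theta)\,\theta^{\otimes j}dG,\ U\Big):\ \int u^2dG\le1\Big\}.$$

In particular, $\operatorname{dist}^2(T_j,U)\le s^2b(U)$.

**LEMMA 4.** *The subspaces of Section 2 satisfy, for $j\ge1$,*

$$b(U_j)\le4(p+1)^2M^2\,b(U_{j-1})+\frac{M^{2j}}{k_j+1}+2\|\hat B_j-B_j\|_{\rm op}.$$

**PROOF.** Let $T=\int u\,\theta^{\otimes j}dG$ with $\int u^2dG\le1$. Slicing along the last index gives

$$\operatorname{dist}^2(T,U_{j-1}\otimes\mathbb R^d)\le b(U_{j-1})\sum_i\int u^2\theta_i^2\,dG\le M^2b(U_{j-1}).$$

By Lemma 3, $\operatorname{dist}^2(T,V_j)$ is at most the first term of the claim. For $j\le p$ it is zero.

Now let $v$ be a unit vector of $V_j$ orthogonal to $U_j$. Then $\langle T,v\rangle^2\le B_j(v,v)$. The form $B_j$ is positive semidefinite with trace at most $M^{2j}$, so its $(k_j+1)$st eigenvalue is at most $M^{2j}/(k_j+1)$. Weyl's inequality shows that $B_j(v,v)$ is at most the sum of the last two terms. The Pythagorean theorem finishes the proof. ∎

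## 4. Convergence rate theorems

**THEOREM 1.** *Fix $M>0$ and an integer $p\ge1$. For all $n$ and $d$, and every prior on $\{|\theta|\le M\}$, the rule given by (3) and (4) satisfies*

$$r_n-r^*(G)\le C\big\{(d^{\,p}/n)^{1/2}+n^{-p/(3p+1)}\big\}.$$

**PROOF.** By (2) we may assume $\varepsilon\le1$. The definition of $\varepsilon$ gives

$$d^{\,p}\le n\varepsilon^2,\qquad \varepsilon^{-1-1/p}\le n\varepsilon^2 .$$

Use the first inequality for $j\le p$, and the second with Lemma 3 for $j>p$. In both cases

$$\dim V_j\le C^jn\varepsilon^2(j!)^{-3/4}.$$

Batch $j$ is independent of $V_j$. By (6), Lemma 2 applies to it with $q=2$ and $\sigma\le C^jj!$. Therefore

$$E\|\hat B_j-B_j\|_{\rm op}\le C^j\varepsilon(j!)^{5/8}.$$

Also $1/(k_j+1)\le\varepsilon(j!)^{3/4}$. Since $b(U_0)=0$, Lemma 4 and induction give

$$E\,b(U_j)\le C^j\varepsilon(j!)^{3/4}.$$

The observations averaged in (4) are independent of $U_j$, whose dimension is at most $k_j$. By (6),

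$$E\|\hat T_j-T_j\|^2\le s^2E\,b(U_j)+C^{j+1}j!\,k_j/n .$$

It follows that

$$E\Delta^2\le\sum_{j\ge0}C^{j+1}\Big\{\frac{s^2\varepsilon}{(j!)^{1/4}}+\frac1{n\varepsilon\,(j!)^{3/4}}\Big\}\le C(s^2\varepsilon+\varepsilon^2),$$

because $n\varepsilon^3\ge1$. Apply the first bound of Lemma 1 if $s^2\le\varepsilon$, and the second otherwise. Either way the expected regret is at most $C\varepsilon$. ∎

When $s$ is not small, a simpler rule can do better.

**THEOREM 2.** *Fix $M>0$. There is a rule such that $r_n-r^*(G)\le Cs^{-2}(d/n)^{1/2}$ for all $n$ and $d$ and every prior on $\{|\theta|\le M\}$ with $s>0$.*

**PROOF.** Estimate $T_0$ by the sample mean of $Z_0$. For $j\ge1$, apply Lemma 2 to $Z_j(X_1),\dots,Z_j(X_n)$. Let $\hat T_j$ be a nearest point to the result, in operator norm, in the convex hull of $\{\lambda\theta^{\otimes j}:|\theta|\le M\}$. Then $\hat T_j=0$ for large $j$.

Both $T_j$ and $\hat T_j$ lie in that hull, so

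$$\|\hat T_j-T_j\|^2\le2M^{j+1}\|\hat T_j-T_j\|_{\rm op}.$$

By (6) and Lemma 2, the right side has expectation at most $C^j(j!\,d/n)^{1/2}$. Hence $E\Delta^2\le C(d/n)^{1/2}$, and Lemma 1 applies. ∎

## 5. Examples of priors that conceal a tensor

For the lower bounds we need priors in which the sign of $\lambda$ is correlated with an unknown polynomial in $\eta$, while the law of $\eta$ alone reveals very little about that polynomial.

For a finite signed measure $\nu$ of bounded support, put

$$\|\nu\|_*^2=\iint e^{3\langle\theta,\theta'\rangle}d\nu\,d\nu=\sum_j\frac{3^j}{j!}\Big\|\int\theta^{\otimes j}d\nu\Big\|^2 .$$

This norm comes from an inner product and is multiplicative on product measures. By (5),

$$\Big\|\int\ell_\theta\,d\nu\Big\|_4\le\|\nu\|_*.\tag{9}$$

**LEMMA 5.** *Fix an integer $p\ge1$ and $\kappa>0$. For all large $r$ there is a finite set $\mathcal A=-\mathcal A\subset(\mathbb R^r)^{\otimes p}$ with $\log|\mathcal A|\ge cr^p$, and there are probability measures $\mu_A$, $A\in\mathcal A$, on the ball of radius $\kappa$ in $\mathbb R^{pr}$, with the following properties. Put*

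$$\pi_A=\tfrac12(\mu_A+\mu_{-A}),\qquad \nu_A=\tfrac12(\mu_A-\mu_{-A}).$$

*Then, for distinct $A,A'\in\mathcal A$,*

$$\|\nu_A\|_*^2\le Cr^{1-p},\qquad \|\pi_A-\pi_{A'}\|_*^2\le Cr^{2-2p},\tag{10}$$

$$\Big\|\int\eta^{\otimes p}\,d(\nu_A-\nu_{A'})\Big\|^2\ge cr^{1-p}.\tag{11}$$

Concealing a parameter by correcting low moments is a familiar device; see [5]. Here some of the unwanted terms are too large to be removed by a bounded change of density, and they have to be cancelled exactly.

**PROOF.** For $p=1$, take a symmetric $\frac12$-separated subset of the unit sphere of exponential size, and let $\mu_A$ be the point mass at $\kappa A$. Now let $p\ge2$.

*Step 1. Conditionally normal laws.* Let $A$ have independent standard normal entries. For $z=(z_1,\dots,z_p)$ with blocks $z_i\in\mathbb R^r$, put

$$g(z)=r^{(1-p)/2}\langle A,z_1\otimes\dots\otimes z_p\rangle.$$

For each $i<p$ write $g=z_i^{\mathsf T}Bz_p$. The matrix $B$ depends on the $p-2$ blocks $y=(z_l)_{l\ne i,p}$. For fixed $y$,

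$$B=w^{1/2}\Gamma,\qquad w=\prod_{l\ne i,p}\frac{|z_l|^2}{r},$$

where $\Gamma$ has independent $N(0,1/r)$ entries.

Let $0<\rho\le1/12$. Until $\rho$ is fixed in Step 4, constants do not depend on it. Define a subvector $x$ of $z$, a matrix $S$, and the degree $\omega$ of $S$ as a polynomial in $A$, by

$$\begin{aligned}
i=p-1:&\quad x=(z_{p-1},z_p), && S=\rho\begin{pmatrix}0&B\\B^{\mathsf T}&0\end{pmatrix}, && \omega=1;\\
i\le p-2:&\quad x=z_p, && S=-\rho^2(B^{\mathsf T}B-wI), && \omega=2.
\end{aligned}$$

Under the law $\Lambda_i$, the blocks outside $x$ are standard normal. Given those blocks, $x$ is $N(0,I+S)$ if $\|S\|_{\rm op}\le\frac12$, and $N(0,I)$ otherwise.

Put $J=4p$. The *$J$-density* of a measure is the polynomial $L$ of degree at most $J$ such that $L\,d\gamma$ has the same moments as the measure up to order $J$. Under $N(0,I+S)$ we have $E\ell_u(x)=\exp(u^{\mathsf T}Su/2)$. Hence, apart from a truncation error, the $J$-density of $\Lambda_i$ is the projection on degrees at most $J$ of

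$$1+\sum_{q=1}^{2p}L_q,\qquad L_q=\frac{\langle S^{\otimes q},h_{2q}(x)\rangle}{2^qq!}.\tag{12}$$

We use the bound $\Pr\{\|\Gamma\|_{\rm op}>2+t\}\le e^{-rt^2/2}$ from [4]. Together with chi-square tail bounds, it shows that $\|S\|_{\rm op}>\frac12$ has probability at most $Ce^{-cr}$ in $(A,y)$. It also gives $E\|S\|^{2q}\le Cr^q$ for each fixed $q$. By the Schwarz inequality, the squared $L^2(\gamma)$ norm of the truncation error has expectation at most $Ce^{-cr}$.

Let $\Pi_j$ be the projection on Hermite degree $j$ in $z$. For scalar or tensor valued $L$, define

$$[L]^2=\sum_jr^{-j}\|\Pi_jL\|_2^2.$$

This quantity is multiplicative for tensor products of functions of different blocks.

The terms of (12) that are odd in $A$ are those with $\omega=1$ and $q$ odd. Such a term is odd in each block of $y$, so its Hermite degrees are at least $2q+p-2$. Thus

$$E[L_q]^2\le Cr^{q-(2q+p-2)}\le Cr^{1-p}.\tag{13}$$

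*Step 2. The even terms.* Suppose $\omega q$ is even. Write $S^{\otimes q}=\sum_kF_k(y)$, where $F_k$ has Hermite degree $k$ as a function of $A$. Only even $k\le\omega q$ occur. Let $L_{q,k}$ be the corresponding part of $L_q$. The part $L_{q,0}$ does not depend on $A$.

The matrices $\Gamma$ at $y$ and $y'$ have entrywise correlation $\tau=\prod_l\langle z_l,z_l'\rangle/(|z_l||z_l'|)$. Mehler's formula therefore gives

$$E\langle F_k(y),F_k(y')\rangle=c_k\tau^k(ww')^{\omega q/2}=c_k\prod_l\langle\phi(z_l),\phi(z_l')\rangle,$$

where $c_k\ge0$ and

$$\phi(u)=(u/\sqrt r)^{\otimes k}\,(|u|^2/r)^{(\omega q-k)/2}.$$

Consequently, for every orthogonal projection $\Pi$ acting on functions of $y$,

$$E\|\Pi F_k\|_2^2=c_k\Big\|\Pi\bigotimes_l\phi(z_l)\Big\|_2^2.\tag{14}$$

We claim that

$$c_k\le Cr^q,\qquad c_2\le C\rho^4r^{2/\omega},\qquad \|\Pi_j\phi\|_2^2\le Cr^{(j-k)/2}.\tag{15}$$

Indeed, $\sum_kc_k\tau^k=EY^q$, where $\Gamma,\Gamma'$ have entrywise correlation $\tau$ and

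$$Y=2\rho^2\operatorname{tr}(\Gamma^{\mathsf T}\Gamma')\quad\text{or}\quad Y=\rho^4\operatorname{tr}\{(\Gamma^{\mathsf T}\Gamma-I)(\Gamma'^{\mathsf T}\Gamma'-I)\},$$

according as $\omega=1$ or $2$. The means are $2\rho^2\tau r$ and $\rho^4\tau^2(r+1)$.

The squared gradient of $Y$ in the matrix entries has expectation at most $C\rho^{4\omega}r$, and the covariance matrix of those entries has norm at most $2/r$. The Gaussian Poincaré inequality gives $\operatorname{Var}Y\le C\rho^{4\omega}$. Then (5) yields

$$EY^q\le C\rho^{2\omega q}(1+\tau^\omega r)^q,\qquad 0\le\tau\le1.$$

Taking $\tau=1$ and $\tau=r^{-1/\omega}$ proves the first two claims in (15).

For the third, only boundedly many $j$ occur. Each entry of $\int\phi\otimes h_j\,d\gamma$ is $O(r^{-k/2})$. By sign symmetry, an entry vanishes unless each index value appears an even number of times. At most $Cr^{(k+j)/2}$ entries remain, which proves the claim.

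In particular $[\phi]^2\le Cr^{-k/2}$. If $k\ge4$, then $q\ge2$, and (14) and (15) give

$$E[L_{q,k}]^2\le Cr^{-2q}\,r^q\,r^{-2(p-2)}\le Cr^{2-2p}.\tag{16}$$

*Step 3. Cancellation for $k=2$.* Let $\mathsf E_l$ denote integration over $z_l$ under $\gamma$, and put $\mathsf D_l=I-\mathsf E_l$. Split $L_{q,2}$ into pieces by applying $\mathsf E_l+\mathsf D_l$ to each block of $y$.

Here $\|\mathsf E_l\phi\|^2\le C/r$. Also $\|\mathsf D_l\phi\|_2\le C$, and $\mathsf D_l\phi$ has Hermite degrees at least 2. By (14) and (15), a piece $L$ with exactly $e$ factors $\mathsf E_l$ satisfies

$$E\|L\|_2^2\le C\rho^4r^{2/\omega-e}.$$

Its Hermite degrees are at least $2q+2(p-2-e)$, so

$$E[L]^2\le Cr^{2/\omega+e-2q+4-2p}.$$

If $e\ge2/\omega$, the first bound is at most $C\rho^4$. If $e<2/\omega$, the second is at most $Cr^{2-2p}$, except when

$$(\omega,q,e)=(1,2,1)\quad\text{or}\quad(\omega,q,e)=(2,1,0).$$

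These exceptional pieces cancel. Let $W=g^2-E_Ag^2$, which is a quadratic form in each block. For $\Lambda_{p-1}$ we have $x^{\mathsf T}Sx=2\rho g$, so

$$L_{2,2}=\tfrac12\rho^2\,\mathsf D_{p-1}\mathsf D_pW.$$

Its exceptional pieces are

$$\tfrac12\rho^2\,\mathsf E_i\prod_{l\ne i}\mathsf D_l\,W,\qquad i=1,\dots,p-2.\tag{17}$$

For $\Lambda_i$ with $i\le p-2$, we have $\mathsf E_iW=|Bz_p|^2-w|z_p|^2$, so

$$L_{1,2}=-\tfrac12\rho^2\,\mathsf D_p\mathsf E_iW.$$

Its one exceptional piece is the negative of the $i$th term of (17).

Combine this with (16) and the truncation bound. The part of the $J$-density of $\Lambda_1+\dots+\Lambda_{p-1}$ that is even in $A$ can be written as

$$L^\circ+P_A+Q_A,\qquad E\|P_A\|_2^2\le C\rho^4,\qquad E[Q_A]^2\le Cr^{2-2p}.\tag{18}$$

Here $L^\circ$ does not depend on $A$. The polynomial $P_A=P_{-A}$ has degree at most $J$ and $\gamma$-mean zero.

*Step 4. Removal of $P_A$ and choice of $\mathcal A$.* Fix $\rho$ sufficiently small. Markov's inequality gives a symmetric set of tensors $A$, of probability at least $\frac12$, on which all of the following hold:

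- $\|P_A\|_2\le3^{-J}$;
- the bounds (13) and the bound on $Q_A$ in (18) hold without expectations;
- the truncation errors have norm at most $Ce^{-cr}$.

By (5) and Hölder's inequality, a polynomial $u$ of degree at most $J$ satisfies $\|u\|_2\le3^J\|u\|_1$. On these polynomials the functional $u\mapsto\int uP_A\,d\gamma$ thus has norm at most one with respect to $L^1(\gamma)$. The Hahn–Banach theorem represents it by a function $\psi_A=\psi_{-A}$ with $|\psi_A|\le1$. Then

$$\tilde\mu_A=p^{-1}\{\Lambda_1+\dots+\Lambda_{p-1}+(1-\psi_A)\gamma\}$$

is a probability measure, and the even part of its $J$-density is $(1+L^\circ+Q_A)/p$.

A ball of radius $r^{p/2}/10$ in $(\mathbb R^r)^{\otimes p}$ has normal probability at most $e^{-r^p}$. We may therefore select pairs $\pm A$ successively from our set so as to obtain $\mathcal A$ with $\log|\mathcal A|\ge cr^p$ and all distances at least $r^{p/2}/10$.

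For $\Lambda_{p-1}$ we have $L_1=\rho g$. The other components of $\tilde\mu_A$ are even in $A$. Hence

$$\int z_1\otimes\dots\otimes z_p\ d\,\frac{\tilde\mu_A-\tilde\mu_{-A}}2=\frac\rho p\,r^{(1-p)/2}A+O(e^{-cr}),\tag{19}$$

with the error measured in norm.

*Step 5. Rescaling.* Let $z$ have law $\tilde\mu_A$. Put $\eta=\kappa z/(2\sqrt{pr})$ if $|z|^2\le4pr$, and $\eta=0$ otherwise. Let $\mu_A$ be the law of $\eta$.

The conditional covariances in the $\Lambda_i$ are at most $\frac32I$, and $1-\psi_A\le2$. So $z$ is subgaussian uniformly in $A$ and $r$, and $\Pr\{|z|^2>4pr\}\le Ce^{-cr}$. The last truncation therefore changes the moment tensors of order at most $J$ by $O(e^{-cr})$. Now (11) follows from (19).

For $j>J$ and independent copies $\eta,\eta'$,

$$\Big\|\int\eta^{\otimes j}d\mu_A\Big\|^2=E\langle\eta,\eta'\rangle^j\le\kappa^{2(j-J)}E\langle\eta,\eta'\rangle^J\le C\kappa^{2j}r^{-2p}.$$

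For $j\le J$, the tensor $z^{\otimes j}$ is a fixed linear combination of the symmetrized tensors $h_{j-2i}\otimes I^{\otimes i}$, and $\|I\|^2=pr$. Thus a signed measure with $J$-density $L$ has a $j$th moment tensor of squared norm at most $Cr^j[L]^2$.

These two estimates, with (13) and (18), prove (10). ∎

## 6. Lower bounds and exact rates

We now place $N$ independent copies of the preceding example in one prior.

**LEMMA 6.** *Fix $M>0$ and integers $p,q\ge1$. Let $N=t^q$ for an integer $t$, and let $r$ and $N$ exceed suitable constants. Suppose that*

$$d\ge1+qt+pr,\qquad n\le cN^2r^{3p-2}.$$

*Then every empirical Bayes rule has expected regret at least $c\,r^{1-p}/N$ at some prior on $\{|\theta|\le M\}$ with $s=\frac12Mr^{(1-p)/2}$.*

**PROOF.** Put $\kappa=M/2$, $s=\kappa r^{(1-p)/2}$ and $\varepsilon=r^{1-p}/N$. Let $\xi_1,\dots,\xi_N$ be the vectors $\kappa q^{-1/2}(e_{i_1},\dots,e_{i_q})\in\mathbb R^{qt}$, where the $e_i$ are the coordinate vectors of $\mathbb R^t$.

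For $\mathbf A=(A_1,\dots,A_N)\in\mathcal A^N$, define $G_{\mathbf A}$ as follows. Choose $j\le N$ and a sign uniformly. Put $\theta=(\pm s,\xi_j,\zeta)$, where $\zeta$ has law $\mu_{\pm A_j}$, and set any remaining coordinates to zero. Writing $\Delta_u$ for the point mass at $u$, we have

$$G_{\mathbf A}=\tfrac12(\Delta_s+\Delta_{-s})\otimes\pi_{\mathbf A}+\tfrac12(\Delta_s-\Delta_{-s})\otimes\nu_{\mathbf A},$$

where

$$\pi_{\mathbf A}=\frac1N\sum_j\Delta_{\xi_j}\otimes\pi_{A_j},\qquad \nu_{\mathbf A}=\frac1N\sum_j\Delta_{\xi_j}\otimes\nu_{A_j}.$$

*Selection of the priors.* Let $\mathbf A$ be uniform on $\mathcal A^N$, and let $\bar\pi$ and $\bar G$ be the averages of $\pi_{\mathbf A}$ and $G_{\mathbf A}$. The summands above are independent, and $\nu_{A_j}$ has mean zero. By (10) and Markov's inequality, at least half of the tuples satisfy

$$\|\nu_{\mathbf A}\|_*^2\le C\varepsilon,\qquad \|\pi_{\mathbf A}-\bar\pi\|_*^2\le C\varepsilon r^{1-p}.\tag{20}$$

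A Hamming ball of radius $N/2$ contains at most $2^N|\mathcal A|^{N/2}$ tuples. So there is a set $\mathcal B$ of tuples satisfying (20), any two of which differ in at least $N/2$ places, with $\log|\mathcal B|\ge cNr^p$.

*The priors cannot be distinguished.* Since $\|\frac12(\Delta_s-\Delta_{-s})\|_*^2=\sinh3s^2\le Cr^{1-p}$, (20) gives $\|G_{\mathbf A}-\bar G\|_*^2\le C\varepsilon r^{1-p}$.

Jensen's inequality, used as in (7), gives $\|1/f\|_2\le C$ for every prior on the ball. By (9), the Kullback–Leibler divergence of $f_{\mathbf A}$ from $\bar f$ is at most

$$\int\frac{(f_{\mathbf A}-\bar f)^2}{\bar f}\,d\gamma\le C\|f_{\mathbf A}-\bar f\|_4^2\le Cr^{2-2p}/N.$$

If the constant in the hypothesis on $n$ is small, $n$ times this bound is at most $\frac14\log|\mathcal B|$. By Fano's inequality, any guess of $\mathbf A\in\mathcal B$ from the past observations has average error probability at least $\frac12$.

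*No rule is good for two of the priors.* Put $F=\int\ell_\eta\,d\pi_{\mathbf A}$, $V=\int\ell_\eta\,d\nu_{\mathbf A}$ and $m=V/F$. These are functions of $x_2,\dots,x_d$, and

$$\alpha=s\,e^{-s^2/2}\cosh(sx_1)\,F\,\{\tanh(sx_1)+m\}.\tag{21}$$

Let primes refer to another member of $\mathcal B$.

Consider the product of the $q$ coordinates in the support of $\xi_j$. It equals a positive constant at $\xi_j$ and vanishes at every other $\xi_i$. Examining the moment tensor of order $p+q$ and using (11), we get

$$\|V-V'\|_2^2\ge\frac c{N^2}\sum_j\Big\|\int\zeta^{\otimes p}d(\nu_{A_j}-\nu_{A'_j})\Big\|^2\ge c\varepsilon.$$

By (9) and (20), the $L^4$ norms of $V$, $V'$ and $F-F'$ are at most $C\sqrt\varepsilon$. The $L^2$ norms of $F$, $F'$ and their reciprocals are bounded. The Paley–Zygmund and Markov inequalities now give a set of $\gamma$-measure at least $c$ on which

$$|V-V'|\ge c\sqrt\varepsilon,\qquad |V|+|V'|+|F-F'|\le C\sqrt\varepsilon,\qquad c\le F,F'\le C.$$

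Since $\varepsilon\le1/N$ is small, on this set

$$|m-m'|\ge c\sqrt\varepsilon,\qquad |m|,|m'|\le C\sqrt\varepsilon\le\tfrac12.$$

Consider the $x_1$ for which $-\tanh(sx_1)$ lies in the middle half of the interval between $m$ and $m'$. They form an interval of length at least $c\sqrt\varepsilon/s$, contained in $\{|x_1|\le C\}$. There (21) shows that $\alpha$ and $\alpha'$ have opposite signs and absolute values at least $cs\sqrt\varepsilon$.

By (2), the regrets of any rule at the two priors add to at least $c_0\varepsilon$, for a constant $c_0>0$. Guess $\mathbf A$ to be a member of $\mathcal B$ at which the realized rule $\delta_n$ has least regret. Whenever this guess is wrong, the true regret is at least $c_0\varepsilon/2$. This proves the lemma. ∎

Both minimax regrets are nonincreasing in $n$. They are nondecreasing in $d$, since coordinates of mean zero only supply randomization. They are positive for $d=1$ and $s_0\le M/2$, as two priors on $\{\pm M/2\}$ with different positive weights show. It therefore suffices to prove the following lower bounds for large $n$.

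**THEOREM 3.** *Fix $M>0$ and an integer $p\ge1$. If $n^{1/(3p+1)}\le d\le n^{1/(3p-2)}$, then*

$$c\,\varepsilon_p\le R(n,d)\le C\varepsilon_p,\qquad \varepsilon_p=(d^{\,p}/n)^{1/2}+n^{-p/(3p+1)}.$$

*If $d\ge n$, then $c\le R(n,d)\le M$.*

**PROOF.** The upper bounds are Theorem 1 and (2).

Apply Lemma 6 with $p+1$ in place of $p$, with $q=1$, and with

$$r=\lfloor n^{1/(3p+1)}/(2p+2)\rfloor.$$

Take $N$ to be a constant so large that $n\le cN^2r^{3p+1}$. The condition on $d$ holds for large $n$, and we obtain

$$R(n,d)\ge cr^{-p}\ge cn^{-p/(3p+1)}.$$

It remains to treat the case in which the first term of $\varepsilon_p$ is the larger. Then $n\le d^{\,p(3p+1)/(p+1)}$, so

$$1\le(n/d^{\,3p-2})^{1/2}\le d^{1/(p+1)}.$$

Apply Lemma 6 with $q=1$ and

$$r=\lfloor d/(2p)\rfloor,\qquad N=\lceil C(n/d^{\,3p-2})^{1/2}\rceil,$$

where $C$ is large. Since $N=O(\sqrt d)$, its hypotheses hold for large $n$. It gives

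$$R(n,d)\ge cr^{1-p}/N\ge c(d^{\,p}/n)^{1/2}.$$

The last assertion follows from the case $p=1$, $d=n$ by monotonicity. ∎

**THEOREM 4.** *Fix $M>0$, $0<s_0\le M/2$ and $a>0$. If $n^a\le d\le n$, then*

$$c\,(d/n)^{1/2}\le R(n,d;s_0)\le C(d/n)^{1/2}.$$

**PROOF.** The upper bound is Theorem 2. For the lower bound, use Lemma 6 with $p=1$, so that $s=M/2$. Take

$$r=\lfloor d/2\rfloor,\qquad q=\lceil1/a\rceil,\qquad t=\lceil C(n/d)^{1/(2q)}\rceil,$$

with $C$ large. Then $t=O(\sqrt d)$ and $N=t^q$ is of order $(n/d)^{1/2}$. The hypotheses hold for large $n$, and the regret is at least $c/N$. ∎

## 7. Concluding remarks

The proofs explain the steps. To reach regret $\varepsilon$ it is enough to know about $1/\varepsilon$ important directions at each polynomial degree. Finding them in a space of dimension $D$ costs about $D/\varepsilon^2$ observations. Up to degree $p$ one searches all $d^{\,p}$ directions. Beyond that degree, symmetry confines the search to $O(\varepsilon^{-1-1/p})$ directions, whatever $d$ may be. The resulting sample size is of order

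$$d^{\,p}\varepsilon^{-2}+\varepsilon^{-3-1/p},$$

and Theorem 3 shows that the best choice of the integer $p$ cannot be improved upon in order.

The procedure of Section 2 uses only $n$, $d$ and $p$, and (1) determines $p$. It requires no knowledge of $M$ or $s$. No claim is made about its computational cost, and the constants may grow quickly with $M$ and $p$.

The upper bounds hold for every $d$, but the matching lower bounds require $d$ to be at least a fixed power of $n$. The passage from exponent $1/2$ to exponent $1/3$ takes place within the range $d=n^{o(1)}$ and is not determined here. Unbounded priors and other exponential families are also not covered.

## References

[1] Alon, N., Yuster, R. and Zwick, U. (1997). Finding and counting given length cycles. *Algorithmica* **17** 209–223.

[2] Chen, J., Lei, L., Sudijono, T., Sun, L. and Xie, T. (2025). Compound selection decisions: an almost SURE approach. arXiv:2511.11862.

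[3] Chou, W., Gray, C., Kallus, N., Bibaut, A. and Ejdemyr, S. (2025). Evaluating decision rules across many weak experiments. arXiv:2502.08763.

[4] Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces* **1** 317–366. North-Holland.

[5] Diakonikolas, I., Kane, D. M. and Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *Proc. 58th IEEE Symp. Foundations of Computer Science*.

[6] Doss, N., Wu, Y., Yang, P. and Zhou, H. H. (2023). Optimal estimation of high-dimensional Gaussian location mixtures. *Ann. Statist.* **51** 62–95.

[7] Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge Univ. Press.

[8] Johns, M. V., Jr. and Van Ryzin, J. (1972). Convergence rates for empirical Bayes two-action problems II. Continuous case. *Ann. Math. Statist.* **43** 934–947.

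[9] Kruskal, J. B. (1963). The number of simplices in a complex. In *Mathematical Optimization Techniques* 251–278. Univ. California Press.

[10] Liang, T. (2000). On an empirical Bayes test for a normal mean. *Ann. Statist.* **28** 648–655.

[11] Liu, A. and Li, J. (2022). Clustering mixtures with almost optimal separation in polynomial time. *Proc. 54th ACM Symp. Theory of Computing*.

[12] Liu, J. (2026). Sharp minimax rates for estimating Gaussian mixture scores under tail constraints. arXiv:2612.20249.

[13] Lugosi, G. and Mendelson, S. (2019). Mean estimation and regression under heavy-tailed distributions: a survey. *Found. Comput. Math.* **19** 1145–1190.

[14] Pensky, M. (2003). Rates of convergence of empirical Bayes tests for a normal mean. *J. Statist. Plann. Inference* **111** 181–196.

[15] Robbins, H. (1963). The empirical Bayes approach to testing statistical hypotheses. *Rev. Inst. Internat. Statist.* **31** 195–208.

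[16] Saha, S. and Guntuboyina, A. (2020). On the nonparametric maximum likelihood estimator for Gaussian location mixture densities with application to Gaussian denoising. *Ann. Statist.* **48** 738–762.
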